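# On Viscosity Extragradient Methods with Powers of an Asymptotically Nonexpansive Mapping: Limit Behavior and an Odd-Period Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for viscosity methods that apply the power $T^n$ at step $n$ usually assume asymptotic regularity of $T$ or of the iterates. We determine the limit behavior without this assumption. We treat the Mann-type extragradient method of Ceng, Yao and Shehu in Hilbert spaces, and its fixed point part in $L^p$ for $1<p<\infty$, $p\ne4,6,8,\dots$. The problem is assumed feasible, and the inner Mann parameters stay away from $0$ and $1$. The viscosity weights $\alpha_n$ obey standard conditions, including $\alpha_{n+1}/\alpha_n\to1$ and $\theta_n/\alpha_n\to0$, where $1+\theta_n$ is a Lipschitz constant of $T^n$. If the relaxation weights satisfy $\beta_n/\alpha_n\to\omega<\infty$, then $\|x_n-T^{n(n-1)/2}\hat x\|\to0$. Here $\hat x$ is a limit of periodic points and solves an averaged variational inequality. An analogous result holds for polynomial exponents. In particular, under these assumptions, $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n$ converges strongly for every contraction $f$ if and only if every periodic point of $T$ of odd period is a fixed point.

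**Keywords:** asymptotically nonexpansive mapping; hierarchical variational inequality; viscosity method; asymptotic regularity; periodic point; Weyl sum

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $T:C\to C$ is asymptotically nonexpansive [1] if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ and
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\qquad\forall x,y\in C,\ n\ge1.\tag{1}$$
For $A:H\to H$, write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Given nonexpansive mappings $T_1,\dots,T_N:C\to C$, put
$$\Omega=\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A).$$
For a contraction $f:C\to C$, the hierarchical variational inequality (HVI) asks for $x^*\in\Omega$ such that
$$\langle x^*-f(x^*),y-x^*\rangle\ge0\qquad\forall y\in\Omega.\tag{2}$$

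When the only constraint is one nonexpansive mapping, (2) is solved by Halpern's iteration and its viscosity version [2–4]. The basic counterpart under (1) is
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n.\tag{3}$$
Schu [5] studied (3) in 1991, with $f=0$, under a uniform asymptotic regularity condition on $T$. Chidume, Li and Udomene [6] and Shahzad and Udomene [7] assumed instead that $x_n-Tx_n\to0$. Other authors changed the method, using Cesàro means [8] or additional projections [9].

Ceng, Yao and Shehu [10] combined (3) with the line search of Reich et al. [11] to treat the full problem. In their method, $T_n$ denotes the $N$-periodic extension of $T_1,\dots,T_N$.

> **Algorithm 1** (see [10]). Fix $\mu>0$, $\ell\in(0,1)$, $\lambda\in(0,1/\mu)$ and $x_1\in C$.
>
> For $w\in C$, put $r=w-P_C(w-\lambda Aw)$. Let $\tau$ be the largest of $1,\ell,\ell^2,\dots$ with $\langle Aw-A(w-\tau r),r\rangle\le\frac\mu2\|r\|^2$. Let $Gw$ be the projection of $w$ onto
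> $$C_w=\Big\{x\in C:\langle A(w-\tau r),x-w\rangle+\frac{\tau}{2\lambda}\|r\|^2\le0\Big\}.$$
> **Step 1.** $w_n=(1-\sigma_n)x_n+\sigma_nT_nx_n$.
>
> **Step 2.** $z_n=Gw_n$.
>
> **Step 3.** $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n$.

Their theorem assumes $T^nz_n-T^{n+1}z_n\to0$. It then states that $x_n\to x^*$ exactly when $x_n-x_{n+1}\to0$ and $x_n-P_C(w_n-\lambda Aw_n)\to0$. All three conditions concern the unknown iterates. So the theorem does not say for which problems the method works, or what it computes when it fails.

We answer both questions, under the conditions on the data and parameters listed in Section 3.

- If $\beta_n/\alpha_n$ has a finite limit, as in (3), then $\|x_n-T^{n(n-1)/2}\hat x\|\to0$. The point $\hat x$ is the unique solution of an averaged HVI over a set that contains $\Omega$ (Theorem 1).
- In this regime, if $4\nmid N$, the method solves (2) for all admissible $f,T_i,A$ if and only if $\mathrm{Fix}(T^Q)=\mathrm{Fix}(T)$ for every odd $Q$ (Theorem 2).
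- If $\beta_n/\alpha_n\to\infty$, the method solves (2) with no condition on periodic points (Theorem 3). This case is elementary.

Theorems 1 and 2 also hold, with $A=0$, in $L^p$ for $1<p<\infty$, $p\ne4,6,\dots$. No compactness is assumed.

Theorem 1 allows any nonconstant polynomial exponent $m_n$ with positive integer values in place of $n$. To see its meaning, take (3) with these exponents, an orthogonal linear $T$, $f\equiv u=x_1$ and $\alpha_n=1/(n+1)$. With $s_n=m_1+\dots+m_{n-1}$, we get $T^{-s_n}x_n=\frac1n\sum_{k\le n}T^{-s_k}u$. Thus Theorem 1 is a nonlinear version of the polynomial mean ergodic theorem [12,13], just as Wittmann's theorem [3] is a nonlinear version of von Neumann's. We know of no earlier result of this kind for (3). The main difficulty is to apply Weyl's estimates to a mapping that has no spectral decomposition. This is done in Lemma 8.

Section 2 collects the tools, and Section 3 proves the theorems. Section 4 gives examples, and Section 5 concludes.

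## 2. Preliminaries

From now on, $X$ is either a real Hilbert space, with $p=2$, or a real space $L^p$, with $1<p<\infty$ not an even integer. The set $C\subset X$ is closed and convex, and $T:C\to C$ satisfies (1) and has a fixed point. The powers of $T$ have a common Lipschitz constant.

Let $J$ be the derivative of $\|\cdot\|^p/p$, so $J=I$ in a Hilbert space. The mapping $J$ is odd and uniformly continuous on bounded sets. It satisfies $\langle x,Jx\rangle=\|x\|^p$, $\|Jx\|=\|x\|^{p-1}$ and
$$\|x+y\|^p\le\|x\|^p+p\langle y,J(x+y)\rangle.\tag{4}$$
In $L^p$, we read (2) with $J(y-x^*)$ in place of $y-x^*$. By [14], for each ball there is a continuous strictly increasing function $g$ with $g(0)=0$ such that, on that ball and for $t\in[0,1]$,
$$\|tx+(1-t)y\|^p\le t\|x\|^p+(1-t)\|y\|^p-t(1-t)g(\|x-y\|).\tag{5}$$

For a Banach limit $\mathrm L$, always acting on the index $n$, define
$$\mathrm L_{i,q}(a_n)=q\,\mathrm L\big(a_n\mathbf 1_{\{n\equiv i\ (\mathrm{mod}\ q)\}}\big).$$
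This mean is invariant under the shift by $q$. Moreover, $\mathrm L_{i,q}(a_{n+1})=\mathrm L_{i+1,q}(a_n)$ and $\mathrm L=\frac1q\sum_{i=1}^q\mathrm L_{i,q}$.

For bounded sequences, write $u_n\sim u_n'$ if $\mathrm L\|u_n-u_n'\|=0$. One may then replace $u_n$ by $u_n'$ inside a bounded uniformly continuous function without changing any of these means.

For a bounded sequence $\{x_n\}\subset C$, the function $\varphi(y)=\mathrm L_{i,q}\|x_n-y\|^p$ has a unique minimizer $c$ on $C$. We call it the *$\mathrm L_{i,q}$-barycenter*. In a Hilbert space, it is the weak mean of $\{x_n\}$. By (5), on bounded subsets of $C$,
$$g(\|y-c\|)\le2(\varphi(y)-\varphi(c)).\tag{6}$$

A sequence is *limit periodic* if it is a uniform limit of periodic sequences. It then extends to $\mathbb Z$, so it can be shifted in either direction. For a real limit periodic sequence, the averages $\frac1k\sum_{h<k}a_{n+h}$ converge uniformly in $n$ to a number $\mathrm E(a_n)$, which equals every Banach limit of $\{a_n\}$. If also $a_n\ge0$ and $\mathrm E(a_n)=0$, then $a_n=0$ for all $n$.

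Fix a nonconstant polynomial $m_n$ whose values at $n=1,2,\dots$ are positive integers. Put
$$s_n=m_1+\dots+m_{n-1},\qquad y^{(n)}=T^{s_n}y,\qquad\mathcal P=\overline{\bigcup_{Q\ge1}\mathrm{Fix}(T^Q)}.$$
Define $\mathcal P_{\rm odd}$ in the same way, using only odd $Q$. The polynomial $s_n$ has rational coefficients, so it is periodic modulo every integer.

**Lemma 1** (cf. [1]).

(a) *The set $\mathrm{Fix}(T^Q)$ is closed and convex, and $T$ maps it isometrically and affinely onto itself. Hence $T$ is an isometry of $\mathcal P$, and $\{y^{(n)}\}$ is limit periodic for each $y\in\mathcal P$.*

(b) *If $\limsup_k\|T^{kQ}y-y\|\le\varepsilon$, then $\mathrm{dist}(y,\mathrm{Fix}(T^Q))\le2\varepsilon$.*

**Proof.** (a) Closedness and convexity are proved in [1]. On $\mathrm{Fix}(T^Q)$ we have $T=T^{1+kQ}$ for all $k$, so $T$ is nonexpansive there. Since $T^Q=I$ there, $T$ is isometric, and hence affine by strict convexity. The remaining assertions follow by approximation.

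(b) Let $c$ minimize $\psi(z)=\limsup_k\|T^{kQ}y-z\|$ on $C$. We have $\psi(T^{jQ}c)\le(1+\theta_{jQ})\psi(c)$, so (5) gives $T^{jQ}c\to c$. Thus $T^Qc=c$, and $\|y-c\|\le\psi(y)+\psi(c)\le2\varepsilon$. □

**Lemma 2.** *Fix $q\ge1$. For $|\zeta|=1$, put*
$$W_k(\zeta)=\frac1k\sup_{n\ge1}\ \max_{k'\le k}\Big|\sum_{h=0}^{k'-1}\zeta^{s_{n+qh}}\Big|.$$
*Then $W_k(\zeta)\to0$ if $\zeta$ is not a root of unity. If $m_n=n$ and $4\nmid q$, the same holds for every root of unity of even order.*

**Proof.** Weyl's differencing argument [15] shows that $\frac1k\sum_{h<k}e^{2\pi iP(h)}\to0$ uniformly over all real polynomials $P$ with a given positive degree and a given irrational leading coefficient. This gives the first claim.

For the second, let $\zeta$ have even order $d$, and let $t$ be $d$ times the odd part of $q$. Then $q\mid t$ and $\zeta^{t/2}=-1$. Since $s_{n+t}-s_n=\frac t2(2n+t-1)$, we get $\zeta^{s_{n+t}}=-\zeta^{s_n}$. The sums are therefore uniformly bounded. □

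**Lemma 3** (cf. [16]). *Let $t_n\in(0,1]$ satisfy $t_n\to0$, $\sum t_n=\infty$ and $t_{n+1}/t_n\to1$. Below, $\{e_n\}$ and $\{b_n\}$ range over all bounded real sequences.*

(a) *For each infinite set $I\subset\mathbb N$, there is a Banach limit $\mathrm L$ such that $\liminf_{n\in I}e_n\le\mathrm L(b_n)$ whenever $e_{n+1}\le(1-t_n)e_n+t_nb_n$ for all large $n$.*

(b) *There is a Banach limit $\mathrm L$ such that $\mathrm L(b_n)\ge0$ whenever $e_{n+1}\le e_n+t_nb_n$ for all large $n$.*

**Proof.** For $k<n$, put $\pi_{n,k}=t_k\prod_{k<i<n}(1-t_i)$ in case (a), and $\pi_{n,k}=t_k/\sum_{i<n}t_i$ in case (b). Put $\pi_{n,k}=0$ for $k\ge n$. The recursions give, respectively,
$$e_n\le\sum_k\pi_{n,k}b_k+o(1)\qquad\text{and}\qquad0\le\sum_k\pi_{n,k}b_k+o(1).$$
In both cases $\sum_k\pi_{n,k}\to1$ and $\max_k\pi_{n,k}\to0$. Also, $\pi_{n,k}=\varrho_k\pi_{n,k+1}$ for $k<n-1$, where $\varrho_k\to1$ does not depend on $n$. Hence $\sum_k|\pi_{n,k}-\pi_{n,k+1}|\to0$. The limit of $\sum_k\pi_{n,k}b_k$ along a free ultrafilter is therefore a Banach limit. In case (a), choose an ultrafilter containing $I$. □

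In the Hilbert case, we impose the following condition on $A$.

**(A)** The mapping $A:X\to X$ is continuous and pseudomonotone, that is, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is uniformly continuous on $C$, and $\|Aw\|\le\liminf\|Aw_k\|$ whenever $w_k\rightharpoonup w$ in $C$.

By Minty's lemma, $\mathrm{VI}(C,A)$ is then the closed convex set $\{w\in C:\langle Ax,x-w\rangle\ge0\ \forall x\in C\}$.

**Lemma 4** (cf. [10,11]). *Assume (A) and $\mathrm{VI}(C,A)\ne\emptyset$. Then $G$ is well defined, and:*

(a) *$\|Gw-y\|^2\le\|w-y\|^2-\|w-Gw\|^2$ for all $w\in C$ and $y\in\mathrm{VI}(C,A)$;*

(b) *if $w_k\rightharpoonup w$ and $w_k-Gw_k\to0$, then $w\in\mathrm{VI}(C,A)$.*

**Proof.** The line search stops by continuity. Put $v=w-\tau r$. From $\langle Aw,r\rangle\ge\|r\|^2/\lambda$ we get $\langle Av,r\rangle\ge\|r\|^2/(2\lambda)$. For $y\in\mathrm{VI}(C,A)$ we have $\langle Av,y-v\rangle\le0$, so $y\in C_w$. This proves (a).

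For (b), note that $A$ is bounded on bounded subsets of $C$. Hence
$$\frac{\tau_k}{2\lambda}\|r_k\|^2\le\langle Av_k,w_k-Gw_k\rangle\to0.$$
If $\|r_k\|$ stayed away from zero along a subsequence, then $\tau_k\to0$ along it. The rejection of the step $\tau_k/\ell$ would then contradict uniform continuity. So $r_k\to0$.

Fix $x\in C$. The projection inequality now gives $\varepsilon_k:=\max\{0,-\langle Aw_k,x-w_k\rangle\}\to0$. If $Aw=0$, we are done. Otherwise, $u_k=x+\varepsilon_kAw_k/\|Aw_k\|^2$ tends to $x$ and satisfies $\langle Aw_k,u_k-w_k\rangle\ge0$. Thus $\langle Au_k,u_k-w_k\rangle\ge0$, and in the limit $\langle Ax,x-w\rangle\ge0$. □

The last tool is a uniform Dini-type statement, related to Grothendieck's double limit criterion [17].

**Lemma 5.** *Given $B,\varepsilon>0$ and $l_0\in\mathbb N$, there is an integer $\nu$ with the following property. Suppose that $R:\mathbb N_0\times\mathbb Z\to\mathbb R$ satisfies:*

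(i) *$R(b+l,k)\le R(b,k)+\varepsilon$ for $l\ge l_0$;*

(ii) *$|R(b,k)-\langle u_b,u_k'\rangle|\le\varepsilon$, for vectors $u_b,u'_k$ of norm at most $B$ in a Hilbert space.*

*Then $\mathbb N_0$ splits into at most $\nu$ intervals, on each of which every function $R(\cdot,k)$ oscillates by at most $12\varepsilon$.*

**Proof.** Put $a_0=0$. Let $a_{i+1}$ be the first $b>a_i$, if there is one, such that $|R(b,k_i)-R(a_i,k_i)|>6\varepsilon$ for some $k_i$. It suffices to bound the number of such jumps.

Let $c_i$ be the smaller of $R(a_i,k_i)$ and $R(a_{i+1},k_i)$, so $|c_i|\le B^2+\varepsilon$. If there are sufficiently many jumps, in terms of $m,B,\varepsilon,l_0$, we can select $m$ indices that are multiples of $l_0+1$ and whose values $c_i$ differ by at most $\varepsilon$. For selected indices $i<j$, condition (i) gives
$$R(a_j,k_i)\le c_i+\varepsilon,\qquad R(a_i,k_j)\ge c_j+5\varepsilon.$$
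By (ii), $\langle u_{a_i},u'_{k_j}\rangle-\langle u_{a_j},u'_{k_i}\rangle\ge\varepsilon$.

Renumber the selected indices as $1,\dots,m$. Hilbert's inequality [18] says that the matrix with zero diagonal and entries $1/(j-i)$ has norm at most $\pi$. Hence
$$\varepsilon m(\log m-1)\le\sum_{i<j}\frac{\varepsilon}{j-i}\le\sum_{i\ne j}\frac{\langle u_{a_i},u'_{k_j}\rangle}{j-i}\le\pi mB^2.$$
This bounds $m$. □

## 3. Main Results

We work under the following assumptions.

The mappings $T_1,\dots,T_N:C\to C$ are nonexpansive, and $f:C\to C$ is a contraction with constant $\delta<1$. In the Hilbert case, $A$ satisfies (A). In the $L^p$ case, we set $A=0$, $G=I$ and $\mathrm{VI}(C,A)=C$. We assume $\Omega\ne\emptyset$ and translate so that $0\in\Omega$. The parameters $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n,\sigma_n\in[0,1]$ satisfy:

- (C1) $\alpha_n+\beta_n+\gamma_n=1$ and $\liminf\gamma_n>0$;
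- (C2) $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\alpha_{n+1}/\alpha_n\to1$ and $\theta_{m_n}/\alpha_n\to0$;
- (C3) $0<\liminf\sigma_n\le\limsup\sigma_n<1$.

> **Algorithm 2.** Starting from $x_1\in C$, compute
> $$w_n=(1-\sigma_n)x_n+\sigma_nT_nx_n,\qquad z_n=Gw_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^{m_n}z_n.$$

For $m_n=n$, this is Algorithm 1. If also $N=1$, $T_1=I$, $A=0$ and $\beta_n=0$, it is (3).

The first three lemmas concern $T$ alone. Let $D\subset C$ be bounded, with $0\in D$ and $T(D)\subset D$. Let $\mathcal K$ be the closed linear span, in the supremum norm on $D\times D$, of the kernels
$$(x,y)\mapsto\|c_1x+c_2y\|^p,\qquad c_1,c_2\in\mathbb R.$$
All members of $\mathcal K$ are bounded and uniformly continuous. Call $\kappa\in\mathcal K$ *$\varepsilon$-decreasing* if there is $l_0$ such that
$$\kappa(T^lx,T^ly)\le\kappa(x,y)+\varepsilon\qquad\forall x,y\in D,\ l\ge l_0.$$
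A mapping $\Phi$ from $D$ into a real Hilbert space is a *feature map* if the kernel $\langle\Phi x,\Phi y\rangle$ belongs to $\mathcal K$. Feature maps are bounded and uniformly continuous.

**Lemma 6.** *For every $\varepsilon>0$, each $\kappa\in\mathcal K$ is a difference of two $\varepsilon$-decreasing members of $\mathcal K$.*

**Proof.** The kernels that have this property for every $\varepsilon$ form a closed linear subspace. So we may take $\kappa=\|c_1x+c_2y\|^p$. The numbers $-c_1-c_2$, $c_1$, $c_2$ sum to zero. After scaling, we can therefore write
$$\kappa(x,y)=\|a-e\|^p,\qquad e=ta'+(1-t)a'',$$
where $t\in[0,1]$ and $(a,a',a'')$ is a fixed permutation of $(0,x,y)$. The cases $t=0,1$ follow from (1). Let $0<t<1$, and put $\kappa'(x,y)=\|a'-a''\|^p$.

The vectors $u=(T^le-T^la'')/t$ and $u'=(T^la'-T^le)/(1-t)$ have norm at most $(1+\theta_l)\|a'-a''\|$. They satisfy
$$tu+(1-t)u'=T^la'-T^la'',\qquad t(1-t)(u-u')=T^le-tT^la'-(1-t)T^la''.$$
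Suppose that $\kappa'(T^lx,T^ly)\ge\kappa'(x,y)-\varepsilon'$. By (5), $u-u'$ is uniformly small if $\varepsilon'$ is small and $l$ is large. Also, $\|T^la-T^le\|\le(1+\theta_l)\|a-e\|$. We can thus fix $\varepsilon'>0$ so that, in this case, $\kappa(T^lx,T^ly)\le\kappa(x,y)+\varepsilon/2$ for all large $l$.

Put $\Lambda=(\sup\kappa)/\varepsilon'$. In the remaining case, $\Lambda\kappa'$ drops by at least $\sup\kappa$. Hence both $\kappa+\Lambda\kappa'$ and $\Lambda\kappa'$ are $\varepsilon$-decreasing. □

**Lemma 7.** *For $\kappa\in\mathcal K$ and $\varepsilon>0$, there are real numbers $a,a'$, a feature map $\Phi$, and a bounded mapping $\Psi$ into the same Hilbert space, such that*
$$\big|\kappa(x,y)-a\|x\|^p-a'\|y\|^p-\langle\Psi x,\Phi y\rangle\big|\le\varepsilon\qquad\forall x,y\in D.$$

**Proof.** By taking direct sums, it suffices to treat $\kappa=\|c_1x+c_2y\|^p$. In a Hilbert space, take $\Phi y=y$ and $\Psi x=2c_1c_2x$.

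Let $X=L^p$. The function $k(s,t)=|c_1s+c_2t|^p-|c_1s|^p-|c_2t|^p$ is continuous, even and $p$-homogeneous, and it vanishes on both axes. Cutting off $|v|^{-p/2}k(v,1)$ near $0$ and $\infty$ gives $\psi\in C_c(\mathbb R\setminus\{0\})$ with
$$\big|k(s,t)-|st|^{p/2}\psi(s/t)\big|\le\varepsilon(|s|^p+|t|^p)\qquad(st\neq0).$$
Using an approximate identity on the multiplicative group, choose $\chi\in C_c(\mathbb R\setminus\{0\})$ such that $\int\psi(vu)\chi(u)\,du/|u|$ is within $\varepsilon$ of $\psi(v)$ for all $v$.

In $Y=L^2(du/|u|)$, put $\Psi_0(s)=|s|^{p/2}\psi(s\,\cdot)$ and $\Phi_0(t)=|t|^{p/2}\chi(t\,\cdot)$, both with value $0$ at $0$. Then
$$|k(s,t)-\langle\Psi_0(s),\Phi_0(t)\rangle|\le2\varepsilon(|s|^p+|t|^p).$$
Set $\Psi x=\Psi_0\circ x$ and $\Phi y=\Phi_0\circ y$, in the $Y$-valued $L^2$ space. These mappings are bounded on $D$. Integration gives the required estimate, after rescaling $\varepsilon$.

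It remains to show that $\Phi$ is a feature map. The function $\langle\Phi_0(s),\Phi_0(t)\rangle$ is continuous, even and $p$-homogeneous on $\mathbb R^2$. Since $p$ is not an even integer,
$$\int_{-\pi/2}^{\pi/2}\cos^p v\,\cos(2jv)\,dv=\frac{\pi\,\Gamma(p+1)}{2^p\,\Gamma(1+p/2+j)\,\Gamma(1+p/2-j)}\ne0\qquad\forall j\in\mathbb Z.$$
So the translates of $|\cos|^p$ span a dense subspace of the continuous $\pi$-periodic functions. Hence, on the unit circle, $\langle\Phi_0(s),\Phi_0(t)\rangle$ is a uniform limit of linear combinations of functions $|d_1s+d_2t|^p$. Homogeneity and integration show that $\langle\Phi x,\Phi y\rangle\in\mathcal K$. □

The next lemma is the main step.

**Lemma 8.** *Let $\mathrm L$ be a Banach limit, and let $\{x_n\}\subset C$ be any bounded sequence with $x_{n+1}\sim T^{m_n}x_n$. Then its $\mathrm L_{i,q}$-barycenter $c$ lies in $\mathcal P$. If $m_n=n$ and $4\nmid q$, then $c\in\mathcal P_{\rm odd}$.*

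**Proof.** Write $\mathrm M=\mathrm L_{i,q}$. Let $D$ be the union of the $T$-orbits of $0$, of $c$ and of all the $x_n$. For the first assertion, call every positive integer *allowed*. For the second, allow only odd integers. Let $Z$ be the set of roots of unity of allowed order.

For $j\in\mathbb Z$, put $v_{n,j}=T^{m_{n-1}+j}x_{n-1}$. This is defined for all large $n$, because $m_n\to\infty$. The powers of $T$ are uniformly Lipschitzian, so for fixed $j$ and fixed $l,h\ge0$,
$$v_{n,0}\sim x_n,\qquad T^lv_{n,j}=v_{n,j+l},\qquad v_{n+h,j}\sim T^{s_{n+h}-s_n}v_{n,j}.\tag{7}$$

**Step 1.** *For $\kappa\in\mathcal K$, the number $\Gamma_\kappa(j,j')=\mathrm M\,\kappa(v_{n,j},v_{n,j'})$ depends only on $j-j'$.*

Fix $d\in\mathbb Z$ and put $l_n=s_{n+q}-s_n+d$, so that $l_n\to\infty$. By (7), $v_{n+q,j+d}\sim T^{l_n}v_{n,j}$. If $\kappa$ is $\varepsilon$-decreasing, the invariance of $\mathrm M$ gives
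$$\Gamma_\kappa(j+d,j'+d)\le\Gamma_\kappa(j,j')+\varepsilon.$$
This holds for both signs of $d$, so Lemma 6 proves the claim. In particular, $\rho_0=\mathrm M\|v_{n,j}\|^p$ does not depend on $j$.

**Step 2.** *Let $\Phi$ be a feature map, and let $\xi_j$ be the weak $\mathrm M$-mean of $\Phi v_{n,j}$. There are a finite measure $\rho$ on the unit circle and a real-linear contraction $S$ defined on $L^2(\rho)$ such that*
$$\xi_j=S(\zeta^j)\qquad\forall j\in\mathbb Z.\tag{8}$$

Here the complex space $L^2(\rho)$ is regarded as a real Hilbert space. By Step 1 and Herglotz's theorem, $\mathrm M\langle\Phi v_{n,j},\Phi v_{n,j'}\rangle=\int\zeta^{j-j'}d\rho$ for some $\rho$. For finitely many real numbers $a_j$, it follows that
$$\Big\|\sum a_j\xi_j\Big\|^2\le\mathrm M\Big\|\sum a_j\Phi v_{n,j}\Big\|^2=\int\Big|\sum a_j\zeta^j\Big|^2d\rho.$$
This defines $S$ on the closed real span of the functions $\zeta^j$. Extend it by zero on the orthogonal complement.

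**Step 3.** *For $\kappa\in\mathcal K$ and $\varepsilon>0$, there is $\nu$ with the following property. For every $y\in D$, the set $\mathbb N_0$ splits into at most $\nu$ intervals, on each of which all the functions*
$$b\mapsto R(b,k)=\mathrm M\,\kappa(T^by,v_{n,b+k}),\qquad k\in\mathbb Z,$$
*oscillate by at most $\varepsilon$.*

By Lemma 6 and a common refinement of two partitions, it suffices to obtain oscillation $12\varepsilon$ when $\kappa$ is $\varepsilon$-decreasing. In that case, condition (i) of Lemma 5 follows from (7).

Apply Lemma 7 to $\kappa$, and Step 2 to the resulting feature map. Then $R(b,k)$ is within $\varepsilon$ of the inner product, in $\mathbb R\oplus L^2(\rho)$, of
$$u_b=\big(a\|T^by\|^p+a'\rho_0,\ \zeta^{-b}S^*\Psi T^by\big)\qquad\text{and}\qquad u_k'=(1,\zeta^k).$$
Their norms are bounded independently of $y,b,k$. So Lemma 5 applies.

**Step 4.** *For every feature map $\Phi$ and every $\varepsilon>0$, there is an allowed $Q$ such that $\|\xi_d-\xi_0\|^2\le6\varepsilon$ for all $d\in Q\mathbb Z$.*

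Let $B=\sup_D\|\Phi\|$. Apply Step 3 to the kernel $\langle\Phi x,\Phi y\rangle$, for which $R(b,k)=\langle\Phi T^by,\xi_{b+k}\rangle$. Suppose that $b$ lies in an interval of the partition with left endpoint $a$. Taking $k=d-b$ and $k=-b$, and using (8), we obtain
$$\Big|\langle\Phi T^by,\xi_d-\xi_0\rangle-\big\langle\Phi T^ay,S\big(\zeta^{a-b}(\zeta^d-1)\big)\big\rangle\Big|\le2\varepsilon.\tag{9}$$
On the other hand, (7) and the invariance of $\mathrm M$ give, for all $j$ and all $k\ge1$,
$$\langle\xi_j,\xi_d-\xi_0\rangle=\mathrm M\,\frac1k\sum_{h=0}^{k-1}\big\langle\Phi T^{s_{n+qh}-s_n}v_{n,j},\ \xi_d-\xi_0\big\rangle.$$

For each $n$, use (9) with $y=v_{n,j}$ and $b=s_{n+qh}-s_n$. These values of $b$ increase with $h$. So the sum splits into at most $\nu$ blocks of consecutive $h$, with $a$ constant on each block. Therefore
$$|\langle\xi_j,\xi_d-\xi_0\rangle|\le2\varepsilon+\nu B\Big(\int W_k(\zeta)^2|\zeta^d-1|^2d\rho\Big)^{1/2}.$$
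Let $k\to\infty$. Since $W_k\le1$, Lemma 2 and dominated convergence yield
$$|\langle\xi_j,\xi_d-\xi_0\rangle|\le2\varepsilon+2\nu B\,\rho\big(\{\zeta\in Z:\zeta^d\ne1\}\big)^{1/2}.$$
The set $Z$ is countable, and each finite subset of it consists of $Q$-th roots of unity for some allowed $Q$. So we can choose an allowed $Q$ for which the right-hand side is at most $3\varepsilon$ whenever $Q\mid d$. Taking $j=d$ and $j=0$ proves the claim.

**Step 5.** *The point $c$ is a limit of periodic points of allowed period.*

Put $\varphi_j(y)=\mathrm M\|y-v_{n,j}\|^p$, so that $c$ minimizes $\varphi_0$. Apply Lemma 7 to $\|x-y\|^p$, and then Step 4 to the resulting feature map. For each $\varepsilon>0$, this gives an allowed $Q$ such that $|\varphi_d-\varphi_0|\le\varepsilon$ on $D$ for all $d\in Q\mathbb Z$. For positive $d\in Q\mathbb Z$,
$$\varphi_0(T^dc)\le\varphi_d(T^dc)+\varepsilon\le(1+\theta_d)^p\varphi_0(c)+\varepsilon.$$
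By (6), $\limsup_kg(\|T^{kQ}c-c\|)\le2\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma 1(b) completes the proof. □

From now on, $\{x_n\}$ is generated by Algorithm 2.

**Lemma 9.** *The sequence $\{x_n\}$ is bounded. For every Banach limit $\mathrm L$, we have $x_n\sim T_nx_n\sim w_n\sim z_n$, and all $\mathrm L_{i,q}$-barycenters of $\{x_n\}$ lie in $\mathrm{VI}(C,A)$. If $\beta_n\to0$, then also $x_{n+1}\sim T^{m_n}x_n$.*

**Proof.** Since $0\in\Omega$, we have $\|z_n\|\le\|w_n\|\le\|x_n\|$. Thus
$$\|x_{n+1}\|\le\big(1-(1-\delta)\alpha_n+\theta_{m_n}\big)\|x_n\|+\alpha_n\|f(0)\|,$$
and (C2) gives boundedness. By convexity,
$$\|x_{n+1}\|^p\le\|x_n\|^p-\gamma_n(\|x_n\|^p-\|z_n\|^p)+o(1).$$
Hence $\mathrm L(\|x_n\|^p-\|z_n\|^p)=0$. The asserted relations $\sim$ now follow from (5), (C3), Lemma 4(a) and the formula for $x_{n+1}$.

Finally, let $X$ be a Hilbert space, let $u\in X$ and let $\varepsilon>0$. By Lemma 4(b), $\langle u,w_n\rangle\le\sup_{\mathrm{VI}(C,A)}\langle u,\cdot\rangle+\varepsilon$ whenever $\|w_n-z_n\|$ is small enough. As $x_n\sim w_n\sim z_n$, the weak means of $\{x_n\}$ satisfy the same inequality. By separation, they lie in $\mathrm{VI}(C,A)$. □

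Define the enlarged constraint set
$$\widehat\Omega=\big\{y\in\mathcal P:\ y^{(n)}\in\mathrm{Fix}(T_n)\cap\mathrm{VI}(C,A)\ \ \forall n\ge1\big\}\supset\Omega.$$
For $y\in\mathcal P$, put $e_n(y)=\|x_n-y^{(n)}\|^p$.

**Lemma 10.** *Let $\beta_n\to0$, and let $\mathrm L$ be a Banach limit.*

(a) *For $y\in\mathcal P$, the mean $\mathrm L_{i,q}(e_n(y))$ does not depend on $i$.*

(b) *There is $y\in\widehat\Omega$ such that, for every limit periodic sequence $\{h_n\}\subset C$,*
$$\mathrm L\big\langle h_n-y^{(n)},J(x_n-y^{(n)})\big\rangle\le0.\tag{10}$$

**Proof.** (a) We have $x_{n+1}\sim T^{m_n}x_n$ and $y^{(n+1)}=T^{m_n}y^{(n)}$. Hence $\mathrm L_{i+1,q}(e_n(y))\le\mathrm L_{i,q}(e_n(y))$. The index $i$ is cyclic, so equality holds.

(b) For limit periodic sequences $h$ in $C$, put $\mathcal E(h)=\mathrm L\|x_n-h_n\|^p$, and let $\mathcal E_*$ be the infimum. For sequences in a fixed ball, (5) gives
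$$\mathrm L\,g(\|h_n-h_n'\|)\le2\big(\mathcal E(h)+\mathcal E(h')-2\mathcal E_*\big).\tag{11}$$
Let $c^q_i$ be the $\mathrm L_{i,q}$-barycenter of $\{x_n\}$. Its norm is at most $2\sup\|x_n\|$. The sequence $c^q$ minimizes $\mathcal E$ among $q$-periodic sequences, so $\mathcal E(c^{q!})\to\mathcal E_*$.

By Lemma 8, $c^q$ takes values in $\mathcal P$. So for each $\varepsilon>0$, there is a periodic sequence $h$, with values in some $\mathrm{Fix}(T^Q)$, such that $\mathcal E(h)<\mathcal E_*+\varepsilon$. Let $q$ be a common period of $h_n$ and of $s_n$ modulo $Q$. Choose $y_i\in\mathrm{Fix}(T^Q)$ with $T^{s_i}y_i=h_i$. Then $h_n=y_i^{(n)}$ for $n\equiv i\pmod q$, and (a) gives
$$\mathcal E(h)=\frac1q\sum_{i=1}^q\mathrm L_{i,q}(e_n(y_i))=\frac1q\sum_{i=1}^q\mathrm L(e_n(y_i)).$$
Therefore $\inf_{y\in\mathcal P}\mathrm L(e_n(y))=\mathcal E_*$. Since $T$ is an isometry of $\mathcal P$, a minimizing sequence is bounded, and it is Cauchy by (11). Its limit $y\in\mathcal P$ attains $\mathcal E_*$.

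We check that $y\in\widehat\Omega$. As $x_n\sim T_nx_n$, the limit periodic sequence $\{T_ny^{(n)}\}$ also attains $\mathcal E_*$. By (11), $\|T_ny^{(n)}-y^{(n)}\|$ has mean zero. Comparing $\{y^{(n)}\}$ with $c^{q!}$ in (11), and using Lemma 9, we see that $\mathrm{dist}(y^{(n)},\mathrm{VI}(C,A))$ has mean zero too. Both sequences are nonnegative and limit periodic, so they vanish.

Finally, compare $\{y^{(n)}\}$ with $\{y^{(n)}+t(h_n-y^{(n)})\}$ for $0<t<1$. Minimality and (4) give
$$\mathrm L\big\langle h_n-y^{(n)},J\big(x_n-y^{(n)}-t(h_n-y^{(n)})\big)\big\rangle\le0.$$
Letting $t\to0$ proves (10). □

**Theorem 1.** *Under the assumptions of this section, let $\beta_n/\alpha_n\to\omega\in[0,\infty)$, and put $F=(f+\omega I)/(1+\omega)$. There is a unique $\hat x\in\widehat\Omega$ such that*
$$\mathrm E\big\langle\hat x^{(n+1)}-F(\hat x^{(n)}),\ J(y^{(n+1)}-\hat x^{(n+1)})\big\rangle\ge0\qquad\forall y\in\widehat\Omega.\tag{12}$$
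*For every starting point, the sequence generated by Algorithm 2 satisfies*
$$\|x_n-T^{s_n}\hat x\|\to0.$$

**Proof.** Put $\eta_n=\alpha_n+\beta_n$ and $\vartheta=(1-\delta)/(1+\omega)$. Then $F:C\to C$ is a contraction with constant $1-\vartheta$. Both $\eta_n$ and $\vartheta\eta_n$ satisfy the hypotheses of Lemma 3, and
$$x_{n+1}=\eta_nF(x_n)+(1-\eta_n)T^{m_n}z_n+o(\eta_n).$$

**Step 1.** We derive two recursions. For $y\in\widehat\Omega$, we have $\|z_n-y^{(n)}\|\le\|x_n-y^{(n)}\|$. Hence
$$\|T^{m_n}z_n-y^{(n+1)}\|\le\|x_n-y^{(n)}\|+o(\eta_n).$$
Put $b_n(y)=\langle F(y^{(n)})-y^{(n+1)},J(x_{n+1}-y^{(n+1)})\rangle$. Apply (4) to $x_{n+1}-y^{(n+1)}$, splitting off the term $\eta_n(F(y^{(n)})-y^{(n+1)})$. This gives
$$e_{n+1}(y)\le(1-\vartheta\eta_n)e_n(y)+p\eta_nb_n(y)+o(\eta_n).\tag{13}$$
Splitting off $\eta_n(F(x_n)-y^{(n+1)})$ instead gives
$$e_{n+1}(y)\le(1-p\eta_n)e_n(y)+p\eta_n\big\langle F(x_n)-y^{(n+1)},J(x_{n+1}-y^{(n+1)})\big\rangle+o(\eta_n).\tag{14}$$
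By Lemma 10(b), with $h_{n+1}=F(y^{(n)})$, every Banach limit $\mathrm L$ has an associated point $y_{\mathrm L}\in\widehat\Omega$ such that
$$\mathrm L(b_n(y_{\mathrm L}))\le0.\tag{15}$$

**Step 2.** We solve (12). Take $\mathrm L$ from Lemma 3(b) with $t_n=\eta_n$, and put $\hat x=y_{\mathrm L}$. By (13) and (15),
$$\vartheta\,\mathrm L(e_n(\hat x))\le p\,\mathrm L(b_n(\hat x))\le0.$$
Thus $x_n\sim\hat x^{(n)}$. For $y\in\widehat\Omega$, Lemma 3(b) applied to (14) now yields
$$\|\hat x-y\|^p\le\mathrm E\big\langle F(\hat x^{(n)})-y^{(n+1)},J(\hat x^{(n+1)}-y^{(n+1)})\big\rangle.$$
Since $\|\hat x^{(n+1)}-y^{(n+1)}\|=\|\hat x-y\|$, this is (12). If $\hat x'$ is another solution, adding the two inequalities gives $\|\hat x-\hat x'\|^p\le(1-\vartheta)\|\hat x-\hat x'\|^p$. So the solution is unique. In particular, it does not depend on $x_1$.

**Step 3.** We show that every Banach limit of $b_n(\hat x)$ is nonpositive. Otherwise, there are $\varepsilon>0$ and $n_1<n_2<\cdots$ such that
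$$\frac1k\sum_{h<k}b_{n_k+h}(\hat x)>\varepsilon,\qquad\sum_{h<k}\eta_{n_k+h}\le\frac1k.\tag{16}$$
Take $\mathrm L'$ from Lemma 3(a), with $t_n=\vartheta\eta_n$ and $I=\{n_k\}$, and put $y=y_{\mathrm L'}$. By (13) and (15), $e_{n_k}(y)\to0$ along a subsequence. Also, $e_{n+1}(y)\le e_n(y)+O(\eta_n)$. Along that subsequence, therefore, $\max_{h\le k}e_{n_k+h}(y)\to0$, and the averages in (16) tend to
$$\mathrm E\big\langle F(\hat x^{(n)})-\hat x^{(n+1)},J(y^{(n+1)}-\hat x^{(n+1)})\big\rangle.$$
This number is nonpositive by (12), a contradiction.

**Step 4.** By (13), Step 3 and Lemma 3(a), $\liminf_{n\in I}e_n(\hat x)=0$ for every infinite set $I$. Hence $e_n(\hat x)\to0$. □

**Theorem 2.** *Let $m_n=n$ and $4\nmid N$. Fix $T$ and parameters satisfying (C1)–(C3), with $\beta_n/\alpha_n\to\omega<\infty$. The following are equivalent.*

(a) *$\mathrm{Fix}(T^Q)=\mathrm{Fix}(T)$ for every odd $Q$.*

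(b) *For all $f,T_1,\dots,T_N,A$ satisfying the assumptions of this section, and all $x_1\in C$, the sequence $\{x_n\}$ converges strongly to the unique solution of (2).*

(c) *For $T_i=I$, $A=0$ and each constant $f$, the sequence $\{x_n\}$ converges weakly for some $x_1\in C$.*

**Proof.** (a)⇒(b). Take $\mathrm L$ from Lemma 3(b) with $t_n=\eta_n$, and let $c_i$ be the $\mathrm L_{i,N}$-barycenter of $\{x_n\}$. By Lemmas 8 and 9, $c_i$ lies in $\mathcal P_{\rm odd}=\mathrm{Fix}(T)$ and in $\mathrm{VI}(C,A)$. Since $x_n\sim T_nx_n$,
$$\mathrm L_{i,N}\|x_n-T_ic_i\|^p\le\mathrm L_{i,N}\|x_n-c_i\|^p,$$
so $T_ic_i=c_i$.

By Lemma 10(a), the $N$ functions defining these barycenters agree on $\mathrm{Fix}(T)$. Thus all the $c_i$ equal one point $c\in\Omega$, and $c$ minimizes $\mathrm L\|x_n-\cdot\|^p$ on $C$. As in the proof of (10), this implies $\mathrm L(b_n(c))\le0$. Then (13) and Lemma 3(b) give $\mathrm L(e_n(c))=0$.

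By Theorem 1, $e_n(c)\to\|\hat x-c\|^p$. Hence $\hat x=c$ and $x_n\to c$. For $y\in\Omega$, inequality (12) reduces to (2). Uniqueness for (2) follows by adding two inequalities, as before.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $T^Qu=u\ne Tu$ with $Q$ odd, and take $f\equiv u$. By Theorem 1, sequences with different starting points differ by a null sequence. So it suffices to prove divergence for $x_1=u$.

By Lemma 1(a), the iterates stay in the convex hull of the orbit of $u$. There $T$ agrees with a linear operator $U$ on the finite-dimensional span of this orbit, and $U^Q=I$. Since $Uu\ne u$, there are a root of unity $\zeta$ of odd order $d>1$ and a complex-valued linear functional $\psi$ with $\psi\circ U=\zeta\psi$ and $\psi(u)=1$. The numbers $a_n=\psi(x_n)$ satisfy
$$a_{n+1}=\alpha_n+(\beta_n+\gamma_n\zeta^n)a_n.$$
If $\{a_n\}$ converged, its limit would be zero, because $\zeta^n\not\to1$. Since $\beta_n=O(\alpha_n)$, we would then have
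$$\zeta^{-s_{n+1}}a_{n+1}-\zeta^{-s_n}a_n=\alpha_n\big(\zeta^{-s_{n+1}}+o(1)\big).\tag{17}$$

As $d$ is odd, $\zeta^{-s_n}$ has period $d$. Let $\Sigma$ be its sum over one period. The identity $s_{n+h}=s_n+s_h+nh$ gives the Gauss sum evaluation
$$|\Sigma|^2=\sum_{h=1}^d\zeta^{-s_h}\sum_{n=1}^d\zeta^{-nh}=d.$$
By (C2), the sum of (17) over $kd\le n<(k+1)d$ equals $\alpha_{kd}(\Sigma+o(1))$, and $\sum_k\alpha_{kd}=\infty$. This contradicts the boundedness of $\{a_n\}$. □

**Corollary 1.** *Let $C$ be a closed convex subset of a Hilbert space, or of $L^p$ with $1<p<\infty$ and $p\ne4,6,\dots$. Let $T:C\to C$ be asymptotically nonexpansive with a fixed point, and assume (C2) with $m_n=n$. Then (3) converges strongly for every contraction $f:C\to C$ if and only if every periodic point of $T$ of odd period is fixed.*

**Proof.** If the condition on periodic points holds, apply Theorem 2(b) with $N=1$, $T_1=I$, $A=0$ and $\beta_n=0$. The converse is the implication (c)⇒(a). □

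In the remaining regime, the relaxation term suppresses all oscillation.

**Theorem 3.** *Under the assumptions of this section, let $X$ be a Hilbert space, $m_n=n$ and $\beta_n/\alpha_n\to\infty$. Then $\{x_n\}$ converges strongly to the solution $x^*$ of (2).*

**Proof.** The point $x^*$ is the fixed point of the contraction $P_\Omega f$. Put $u=f(x^*)-x^*$ and $e_n=\|x_n-x^*\|^2$. By (4) and the Hilbert space identity for convex combinations,
$$e_{n+1}\le(1-(1-\delta)\alpha_n)e_n+2\alpha_n\langle u,x_{n+1}-x^*\rangle-\beta_n\gamma_n\|x_n-T^nz_n\|^2+o(\alpha_n).$$
Given an infinite set $I$, take $\mathrm L$ from Lemma 3(a) with $t_n=(1-\delta)\alpha_n$. Let $c$ be the $\mathrm L$-barycenter of $\{x_n\}$. For every $\Lambda>0$, we have $\beta_n\gamma_n\ge\Lambda\alpha_n$ for large $n$. Hence
$$0\le(1-\delta)\liminf_{n\in I}e_n\le2\langle u,c-x^*\rangle-\Lambda\,\mathrm L\|x_n-T^nz_n\|^2.\tag{18}$$

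As $\Lambda$ is arbitrary, $x_n\sim T^nz_n$. With Lemma 9, this gives $x_{n+1}\sim x_n\sim T^nx_n$. Therefore
$$Tx_n\sim T^{n+1}x_n\sim T^{n+1}x_{n+1}\sim x_n.$$
Likewise, $T_{n+h}x_n\sim T_{n+h}x_{n+h}\sim x_n$ for $1\le h\le N$, so $T_ix_n\sim x_n$ for each $i$.

By (6), $T_ic=c$ and $T^lc\to c$ as $l\to\infty$, whence $Tc=c$. Together with Lemma 9, this shows that $c\in\Omega$. Now (2) and (18) give $\liminf_{n\in I}e_n=0$. Since $I$ is arbitrary, $e_n\to0$. □

**Remark 1.** We compare these results with earlier work.

(i) For iteration (3), in the spaces considered here, Corollary 1 replaces the regularity hypotheses of [5–7] with a condition on $T$ that is both necessary and sufficient. Those papers also cover Banach spaces that we do not treat.

(ii) None of the three conditions on the iterates in [10] is assumed here. In exchange, we require $\alpha_{n+1}/\alpha_n\to1$, $\limsup\sigma_n<1$, and a limit for $\beta_n/\alpha_n$ in $[0,\infty]$. These conditions concern only parameters chosen by the user. We also state continuity and pseudomonotonicity of $A$ on the whole space, because Lemma 4(b) evaluates $A$ outside $C$.

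(iii) Several ingredients are classical. Minimizing a mean distance function follows Reich [19] and Shioji and Takahashi [16]. Monotonicity of distances along orbits and the near-affinity used in Lemma 6 come from nonlinear ergodic theory; see Bruck [20,21]. The density argument in Lemma 7 is a two-dimensional form of the equimeasurability principle of Plotkin and Rudin; see [22]. The averaging effect behind Theorem 3 is well known for fixed relaxation weights [23].

## 4. Applications

In both examples, $m_n=n$, $\alpha_n=1/(n+2+\omega)$, $\beta_n=\omega\alpha_n$ and $\sigma_n=1/2$.

**Example 1.** In $\mathbb C\times\mathbb R^2$, let $C=\{|\xi|\le1\}\times[-1,1]^2$ and
$$T(\xi,s,t)=(\zeta\xi,0,s^2),\qquad|\zeta|=1,\ \zeta\ne1.$$
This mapping is not nonexpansive, but (1) holds with $\theta_1=1$ and $\theta_n=0$ for $n\ge2$. It is not asymptotically regular, since $\|T^{n+1}x-T^nx\|=|\zeta-1||\xi|$ for $n\ge2$. By Theorem 2, if $4\nmid N$, Algorithm 1 solves (2) for all admissible data exactly when $\zeta$ is not a root of unity of odd order.

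Now take $\zeta=e^{2\pi i/3}$, $T_i=I$, $A=0$ and $f\equiv(1,0,0)$. Then $x^*=0$, while $\widehat\Omega$ is the disc $\{(\xi,0,0):|\xi|\le1\}$. Since $\mathrm E(\zeta^{-s_n})=(2+\bar\zeta)/3$ and $\mathrm E(\zeta^{-n})=0$, inequality (12) gives
$$\hat x=\Big(\frac{2+\bar\zeta}{3(1+\omega)},0,0\Big).$$
The iterates approach the repeating pattern $\hat x,T\hat x,\hat x$. Their distance from $x^*$ tends to $1/(\sqrt3(1+\omega))$.

**Example 2.** The condition $4\nmid N$ cannot be dropped from Theorem 2. Let $C=\mathbb R^2$, $T(s,t)=(s,-t)$, $A=0$, $f\equiv(1,0)$, $\omega=0$ and $N=4$. Let $T_1=T_4$ be the projection onto the line $t=s$, and let $T_2=T_3$ be the projection onto the line $t=-s$.

Every periodic point of $T$ of odd period is fixed, and $\Omega=\{0\}$. However, the parities of $s_n$ repeat as $0,1,1,0$, so $\widehat\Omega$ is the whole line $t=s$. Inequality (12) gives $\hat x=(\frac12,\frac12)$. The iterates therefore have the two cluster points $(\frac12,\pm\frac12)$. If we append the identity as a fifth mapping, Theorem 2 applies and $x_n\to0$.

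## 5. Conclusions

Under the assumptions of Section 3, with $\beta_n/\alpha_n$ tending to a finite limit, the viscosity method with polynomial powers of $T$ follows a limit periodic sequence in norm. This sequence is determined by the averaged inequality (12). For the powers $T^n$ and $4\nmid N$, nonfixed periodic points of odd period are exactly the obstruction to solving the original HVI for all admissible data. In Hilbert spaces, choosing $\beta_n/\alpha_n\to\infty$ removes the obstruction.

We have not settled the cases $L^4,L^6,\dots$, or general uniformly convex and uniformly smooth spaces. When $A=0$, Lemma 7 is the only step in the proofs of Theorems 1 and 2 that uses more than these two geometric properties.
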